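\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\E}{{\rm E}}
\newcommand{\col}{{\rm col}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}

\begin{document}
\title{\bf Optimal Estimation for Dynamic Networks with Node Heterogeneity and Homophily}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how accurately node heterogeneity and homophily can be estimated in the dynamic network model of Jiang, Yao and Yu (2026). The existing guarantee needs an accurate starting value, and it inherits a bias that does not vanish in short series. We assume instead that the parameters are stably identified. Let there be $p$ nodes, $n\ge2$ snapshots and formation probabilities of order $\rho$, with $np\rho\ge\log p$. We construct a polynomial-time estimator that recovers every node parameter and every entry of the latent homophily matrix with error $O(\sqrt{\log p/(np\rho)})$. It needs no starting value, no lower bound on the latent eigenvalues and no spectral bound on the covariates. If the nonzero latent eigenvalues exceed a constant multiple of the noise level, the covariate coefficients are estimated at the rate $1/(p\sqrt{n\rho})$, which improves the existing bound by a factor of at least $\sqrt p$. Matching lower bounds show that these rates are minimax optimal.
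\end{abstract}

\section{Introduction}
Nodes in a network differ in how readily they form ties, and similar nodes link more often. For a single network, these two features have been modeled through node parameters \citep{karrer}, observed covariates \citep{graham,yan} and latent traits \citep{hoff,ma}. Uniform error bounds for static latent space models are given by \citet{li} and \citet{tian}. For a sequence of networks, the autoregressive framework of \citet{ar} treats the formation and the dissolution of ties separately.

Two extensions of this framework have sharp or nearly sharp uniform bounds. \citet{twhm} allow node heterogeneity, but not homophily, and their theory covers a bounded number $n$ of snapshots. \citet{zzw} add latent positions in a logistic model without edge covariates. With $p$ nodes and formation probabilities of order $\rho$, they obtain the uniform rate $\sqrt{\log(np)/(np\rho)}$, provided that $n\rho/\log(np)\to\infty$ and the latent eigenvalues are of order $p$.

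\citet{jyy} combine heterogeneity with both kinds of homophily. In their model an absent edge $(i,j)$ appears with probability $A_{i,j}=\theta_i\theta_j(Z_{i,j}^\top\beta+H_{i,j})$, where $Z_{i,j}$ is observed and $H$ has low rank. With $f_i=(\log\theta_i)/2$, their main result (Theorem 3) is the bound
\begin{equation}\label{old}
\max\big\{\|\wh f-f\|_\infty,\ \|\wh\beta-\beta\|_\infty,\ \|\wh H-H\|_F/p\big\}\lesssim D_n+1/p .
\end{equation}
Here $D_n$ measures the quality of edgewise estimates of $A_{i,j}$. For relative frequencies of nondegenerate chains, it contains a term of order $\sqrt{\log(np)/(np)}$ and also the largest row average of their absolute biases. The latter does not vanish for fixed $n$: when $n=2$, the bias is $1-A_{i,j}$ times the probability that the edge is initially present. Moreover, \eqref{old} presupposes a starting value for $H$ that already has the final accuracy. One is constructed when $\|H\|_F=O(pD_n)$, or when the matrix $(Z_{i,j}^\top\beta)$ has spectral norm $O(pD_n)$. Since this norm is at least of order $\sqrt p$ under their conditions, the second case forces $D_n\gtrsim p^{-1/2}$, however long the series is.

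We remove these restrictions and obtain the optimal rates. The main obstacle is that the covariates are multiplied by the unknown $\theta_i\theta_j$, so their effect may be confounded with $H$ in about $p$ directions. We assume only that the formation probabilities determine the parameters in a Lipschitz manner, together with boundedness, incoherence and a condition that each edge is absent often enough. Some identification condition is unavoidable, even for \eqref{old}; see Remark \ref{rem:id}. Table \ref{tab} compares the results.

\begin{table}[ht]
\centering\footnotesize
\caption{Guarantees for autoregressive networks with node heterogeneity}\label{tab}
\begin{tabular}{|c|c|c|c|c|}
\hline
Paper & Homophily & Length of series & Error in $H$ & Rate for $\beta$\\ \hline
\citet{twhm} & none & may be bounded & -- & --\\ \hline
\citet{zzw} & latent & $n\rho\gg\log(np)$ & entrywise, eigenvalues $\asymp p$ & --\\ \hline
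\citet{jyy} & both & $D_n\to0$, $\rho=1$ & Frobenius & $D_n+1/p$\\ \hline
This paper & both & $n\ge2$, $np\rho\ge\log p$ & entrywise, any eigenvalues & $1/(p\sqrt{n\rho})$\\ \hline
\end{tabular}
\end{table}

Our contributions are as follows.
\begin{itemize}
\item We show that stable identification suffices for optimal estimation in polynomial time. A search over subspaces of bounded dimension, started at a fixed point, reaches the average error $(np\rho)^{-1/2}$.
\item We estimate all $f_i$ and all $H_{i,j}$ with uniform error $\sqrt{\log p/(np\rho)}$, whatever the nonzero eigenvalues of $H$. Two snapshots suffice, and the network may be sparse.
\item We estimate $\beta$ at the rate $1/(p\sqrt{n\rho})$. This result, and only this one, requires the nonzero eigenvalues of $H$ to exceed a constant multiple of the noise level $\sqrt{p/(n\rho)}$.
\item We prove matching lower bounds for all three rates.
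\end{itemize}

Several ingredients have precedents. Enumeration in a leading eigenspace comes from approximation algorithms \citep{frieze,kolla}. Our addition is a rule for enlarging the subspace until it nearly contains the true parameters. Restoring incoherence by a scaled row projection is related to \citet{tong}. Row-wise refitting of a pilot estimate is used by \citet{chenli} and \citet{huanggu}; we constrain the refit so that no eigenvalue condition is needed. The update for $\beta$ uses split-sample instruments, as in \citet{angrist} and \citet{anatolyev}. Parametric rates for covariates that enter additively are known with strong factors \citep{cfw} and, in linear panels, with weak ones \citep{awz}. Those results do not cover covariate effects scaled by unknown node parameters.

Section \ref{sec:model} states the model, Section \ref{sec:est} the estimators and Section \ref{sec:theory} the results. Section \ref{sec:disc} discusses what remains open. The proofs are in the Appendix.

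For a matrix, $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_\infty$ and $\|\cdot\|_{2,\infty}$ are the spectral norm, the Frobenius norm, the largest absolute entry and the largest row norm. We write $\circ$ for the entrywise product, $\langle\cdot,\cdot\rangle$ for the trace inner product and $P_L$ for the orthogonal projector onto the column space $\col(L)$. For a projector $P$, let $P^\perp=I-P$. The positive constants $c,C$ may change from line to line and never depend on $n,p$ or $\rho$.

\section{Models}\label{sec:model}
We observe undirected networks $(X^t_{i,j})$, $t=1,\dots,n$, on $p$ nodes without self-loops. The processes $(X^t_{i,j})_{t\ge1}$, $i<j$, are independent Markov chains, not necessarily stationary, with
\begin{equation}\label{model}
\begin{split}
\Pr(X^t_{i,j}=1\mid X^{t-1}_{i,j}=0)&=A_{i,j}=\rho\,\theta_i\theta_j(Z_{i,j}^\top\beta+H_{i,j}),\\
\Pr(X^t_{i,j}=0\mid X^{t-1}_{i,j}=1)&=B_{i,j}.
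\end{split}
\end{equation}
The covariates $Z_{i,j}=Z_{j,i}\in\mathbb R^q$ are fixed, $\|\beta\|_2=1$, and $H$ is symmetric with rank at most $d$. The integers $q,d$ are fixed and the scale $\rho\in(0,1]$ is known. The formation model of \citet{jyy} is the case $\rho=1$; we do not need their normalization of the latent traits. No structure is imposed on $B_{i,j}$. If it has the same form as $A_{i,j}$, results for its parameters follow by exchanging the states 0 and 1 throughout, including in the conditions.

Put $\Theta={\rm diag}(\theta)$, $L=\Theta H\Theta$ and $\xi=(\theta,\beta,L)$. For $1\le a\le q$, let $Z^a$ be the $p\times p$ matrix of the $a$th covariate, with zero diagonal, and let $Z^0={\bf 1}{\bf 1}^\top-I$. Off the diagonal, $A=\rho\,G(\xi)$, where
\[
G(\xi)=Z^0\circ L+\sum_{a=1}^qZ^a\circ(\beta_a\theta\theta^\top).
\]
For $\mu\ge1$, define
\begin{align*}
\cL(\mu)&=\{L=L^\top:\ {\rm rank}(L)\le d,\ \|L\|_2\le\mu p,\ \|P_L\|_{2,\infty}\le\mu/\sqrt p\},\\
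\cP(\mu)&=[1/\mu,\mu]^p\times\{\beta:\|\beta\|_2=1\}\times\cL(\mu).
\end{align*}
Matrices in $\cL(\mu)$ have entries bounded by $\mu^3$, and their nonzero eigenvalues may be arbitrarily small. Average errors are measured by
\[
\delta(\xi',\xi)=\|\theta'-\theta\|_2/\sqrt p+\|\beta'-\beta\|_2+\|L'-L\|_F/p .
\]
From now on $\xi$ is the true value and
\[
r=(np\rho)^{-1/2}.
\]

\section{Estimation}\label{sec:est}
A relative frequency is biased because its denominator is random. We therefore keep the numerator and the denominator apart. For $i\ne j$, put
\[
W_{i,j}=\frac1{n-1}\sum_{t=2}^n(1-X^{t-1}_{i,j}),\qquad
Y_{i,j}=\frac1{(n-1)\rho}\sum_{t=2}^nX^t_{i,j}(1-X^{t-1}_{i,j}),
\]
and let both diagonals be zero. Then $E=Y-W\circ G(\xi)$ has mean zero for every $n\ge2$.

Assign each pair $\{i,j\}$ to one of two halves by an independent fair coin. When we use one half, the entries of $W,Y,E$ in the other are set to zero. The estimators depend on $\mu$, $d$ and one large integer $K$.

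\subsection{A pilot estimator}
This step uses the first half and the loss
\[
l(\xi')=\sum_{i,j}\{W_{i,j}G_{i,j}(\xi')^2-2Y_{i,j}G_{i,j}(\xi')\}.
\]
Put $W^{ab}=W\circ Z^a\circ Z^b$ and $\Omega=p^{-1}\sum_{a,b=0}^qW^{ab}(W^{ab})^\top$.

We also need a rounding map $\mathcal R_s$, $s>0$. Given a symmetric matrix, let $O\Lambda O^\top$ be the part of its spectral decomposition with eigenvalues of modulus greater than $2sp$. Replace each row $o_i$ of $O$ by the minimizer of $\|\Lambda(o-o_i)\|_2$ over $\|o\|_2\le\mu/\sqrt p$, and call the result $\bar O$. The map returns $\bar O\Lambda\bar O^\top$.

\begin{quote}
{\bf Algorithm for computing $\wt\xi=(\wt\theta,\wt\beta,\wt L)$}

Start with $\xi'=({\bf 1},(1,0,\dots,0)^\top,0)$ and $\tau=(3+d)\mu$. While $\tau>Kr$, repeat the following steps.
\begin{enumerate}
\item Put $R=Y-W\circ G(\xi')$. Let $\cV_0$ be spanned by $\theta'$, $\col(L')$ and, for each $0\le a\le q$, the $K^2$ eigenvectors of $R\circ Z^a$ with the largest absolute eigenvalues.
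\item For $m=0,\dots,K-1$, let $Q_m$ be the projector onto $\cV_m$. Obtain $\cV_{m+1}$ by adding to $\cV_m$ the eigenvectors of $Q_m\circ\Omega$ with eigenvalues greater than $K^{-2}$.
\item Put $s=\tau/\sqrt K$. Take an $(s/2)$-net, in the metric $\delta$, of the set of $\xi''$ such that
\[
\theta''\in\cV_K,\quad\|\beta''\|_2=1,\quad L''=L''^\top,\quad\col(L'')\subset\cV_K,\quad\delta(\xi'',\xi')\le\tau .
\]
At each net point, truncate the entries of $\theta''$ to $[1/\mu,\mu]$ and replace $L''$ by $\mathcal R_s(L'')$.
\item Among $\xi'$ and those resulting points that lie in $\cP(5\mu)$, take one with the smallest loss as the new $\xi'$. Halve $\tau$.
\end{enumerate}
{\bf Output:} $\wt\xi=\xi'$, with the corresponding $\wt f$ and $\wt H=\wt\Theta^{-1}\wt L\wt\Theta^{-1}$.
\end{quote}

\subsection{Node heterogeneity and latent homophily}
This step and the next use the second half. For $\vartheta\in\mathbb R$ and $w\in\mathbb R^p$, put $g_{i,j}(\vartheta,w)=\vartheta\,\wt\theta_jZ_{i,j}^\top\wt\beta+(\wt Lw)_j$. For each node $i$, let $(\wh\theta_i,\wh w_i)$ solve
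\begin{equation}\label{row}
\min_{1/\mu\le\vartheta\le\mu,\ \|w\|_2\le\mu/\sqrt p}\ \sum_{j\ne i}\{W_{i,j}g_{i,j}(\vartheta,w)^2-2Y_{i,j}g_{i,j}(\vartheta,w)\}.
\end{equation}
Since $w$ may be taken in $\col(\wt L)$, this is a convex problem in at most $d+1$ variables. Set
\[
\wh f_i=(\log\wh\theta_i)/2,\qquad\wh L_{i,j}=\wh w_i^\top\wt L\wh w_j,\qquad\wh H_{i,j}=\wh L_{i,j}/(\wh\theta_i\wh\theta_j).
\]

\subsection{Observed homophily}\label{sec:beta}
Let $\wt U\wt S\wt U^\top$, with $\wt U^\top\wt U=pI$ and $\wt S$ diagonal, be the part of $\wt L$ with eigenvalues of modulus greater than $Kpr$. Consider $h=(\alpha,\phi,\Sigma,V)$, where $\alpha\in\mathbb R^p$, $\phi\perp\wt\beta$, $\Sigma$ is symmetric and $\wt U^\top V=0$. These form a Euclidean space with norm given by
$\|h\|^2=\|\alpha\|_2^2/p+\|\phi\|_2^2+\|\Sigma\|_F^2+\|V\|_F^2/p$. Define
\[
\cG(h)=G\big(\wt\theta+\alpha,\ \wt\beta+\phi,\ \wt U(\wt S+\Sigma)\wt U^\top+V\wt U^\top+\wt UV^\top+V(\wt S+\Sigma)^{-1}V^\top\big).
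\]
Let $J$ be the derivative of $\cG$ at $0$ and $J^\top$ its adjoint. Write $J^\top WJ$ for the operator $h\mapsto J^\top(W\circ Jh)$. Starting at $h=0$, apply $\lceil\log_2p\rceil$ times the map
\begin{equation}\label{chord}
\cT(h)=h+(J^\top WJ)^{-1}J^\top\{Y-W\circ\cG(h)\},
\end{equation}
and put $\wh\beta=(\wt\beta+\phi)/\|\wt\beta+\phi\|_2$ at the last iterate. If an inverse does not exist, or if $\|\wh\beta-\wt\beta\|_2>2Kr$, put $\wh\beta=\wt\beta$ instead.

\begin{remark}
The derivative $J$ is never updated, so it is independent of the noise in the second half. Also, $G_{i,j}$ is affine in the parameters of any one node, so the quadratic remainder involves only products of errors at different nodes. Together these facts avoid a bias of order $r^2$, which would exceed the target $r/\sqrt p$ when $n\rho\to0$.
\end{remark}

\section{Theoretical analysis}\label{sec:theory}
\subsection{Rates of convergence}
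We use the following conditions, in which $\mu,\pi_0,\kappa$ are positive constants.
\begin{itemize}
\item[(A1)] $\xi\in\cP(\mu)$ and $\max_{i,j}\|Z_{i,j}\|_\infty\le\mu$.
\item[(A2)] $n\ge2$, $np\rho\ge\log p$, and $(n-1)^{-1}\sum_{t<n}\Pr(X^t_{i,j}=0)\ge\pi_0$ for all $i<j$.
\item[(A3)] $\|G(\xi')-G(\xi)\|_F\ge\kappa p\,\delta(\xi',\xi)$ for all $\xi'\in\cP(5\mu)$.
\end{itemize}

\begin{remark}\label{rem:id}
Condition (A1) follows from the boundedness and incoherence conditions (C1), (C2) and (C5) of \citet{jyy}. The last part of (A2) holds, for example, for stationary chains with $B_{i,j}\ge cA_{i,j}$. No mixing rate is needed.

Condition (A3) is stable identification, and it is imposed at the true value only. No identification condition is listed for \eqref{old}, but one has to be added. Take $\rho=1$, $H=0$ and $Z_{i,j}=(1,s_is_j)^\top$, with half of the $s_i$ equal to 1 and half equal to 2. The choice $\theta_i=1/2$, $\beta=(1,0)^\top$ and the choice $\theta_i=1/(2s_i)$, $\beta=(0,1)^\top$ both satisfy (C1) and (C2), and both give $A_{i,j}=1/4$. Hence neither $f$ nor $\beta$ can be estimated consistently, even from the exact starting value for $H$.
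\end{remark}

In Theorems \ref{thm1}--\ref{thm3}, $\gamma>0$ is arbitrary, and $K$ is a fixed integer above a threshold that depends only on $(q,d,\mu,\pi_0,\kappa,\gamma)$. The statements hold for $p\ge p_0$, where $p_0$ and $C_K$ depend only on these quantities and $K$. In operation counts, a $p\times p$ eigendecomposition costs $O(p^3)$ and a convex problem of bounded size costs $O(1)$.

\begin{theorem}\label{thm1}
Under (A1)--(A3), with probability at least $1-p^{-\gamma}$ we have $\delta(\wt\xi,\xi)\le Kr$, and hence
\[
\frac{\|\wt f-f\|_2}{\sqrt p}+\|\wt\beta-\beta\|_2+\frac{\|\wt H-H\|_F}{p}\le\frac{C_K}{\sqrt{np\rho}} .
\]
All the estimators of Section \ref{sec:est} can be computed in $C_K\{np^2+p^3\log(np)\}$ operations.
\end{theorem}

The next two theorems are our main results.

\begin{theorem}\label{thm2}
Under (A1)--(A3), with probability at least $1-p^{-\gamma}$,
\[
\|\wh f-f\|_\infty+\|\wh H-H\|_\infty\le C_K\sqrt{\frac{\log p}{np\rho}},\qquad\|\wh\beta-\beta\|_2\le\frac{C_K}{\sqrt{np\rho}} .
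\]
\end{theorem}

\begin{theorem}\label{thm3}
Assume (A1)--(A3), and suppose that every nonzero eigenvalue of $L$ has modulus at least $K^2\sqrt{p/(n\rho)}$. Then for all $x>0$,
\[
\Pr\Big(\|\wh\beta-\beta\|_2>\frac{x}{p\sqrt{n\rho}}\Big)\le\frac{C_K}{x^2}+p^{-\gamma}.
\]
\end{theorem}

\begin{remark}
For $\rho=1$, these results remove the starting value, the bias and the term $1/p$ from \eqref{old}, and they bound the error in $H$ entrywise. The singular values of $L$ and $H$ agree up to a factor $\mu^2$. By (A2), the threshold in Theorem \ref{thm3} is $o(p)$, so latent eigenvalues of order $p$ always qualify.
\end{remark}

\subsection{The identification condition}
Condition (A3) holds for covariates of quite different kinds.

\begin{proposition}\label{prop}
Assume (A1) and fix $c_0>0$. There are $\kappa,\epsilon,c>0$, depending only on $(q,d,\mu,c_0)$, such that (A3) holds for large $p$ in each of the following cases.
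\begin{itemize}
\item[(i)] The $Z_{i,j}$, $i<j$, are drawn independently, with arbitrary means and ${\rm Cov}(Z_{i,j})\succeq c_0I$. In this case (A3) holds with probability at least $1-e^{-cp}$ for each fixed $\xi$.
\item[(ii)] $\|Z^a\|_2\le\epsilon p$ and $\|Z^aP_H\|_{2,\infty}\le\epsilon\sqrt p$ for $1\le a\le q$, and the inequality in (A3) holds with constant $c_0$ whenever $L'=L$.
\item[(iii)] $q=1$, and $Z_{i,j}$ indicates that $i$ and $j$ belong to the same observed class. There are at least three classes, each of size at least $c_0p$. Every block of $L$ between two different classes has $d$th singular value at least $c_0p$.
\end{itemize}
\end{proposition}

Case (i) contains the centered independent covariates that motivate Condition (C4) of \citet{jyy}. The spectral bounds in (ii) are analogues of their (C4) and (C6) for each covariate, with a small constant in place of a vanishing sequence. Under these bounds, (A3) reduces to identification with $L$ known. In case (iii), and in case (i) with a common nonzero mean, a covariate matrix has spectral norm of order $p$, which can be as large as that of $H$.

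\subsection{Lower bounds}
Let $q\ge2$, $d\ge1$, $\mu=5$, $n\ge2$ and $\rho\le1/18$. The last restriction only fixes the scale, since a constant factor of $\rho$ can be absorbed into $\theta$. Let $B_{i,j}=\Pr(X^1_{i,j}=0)=1/2$, and draw the covariates as in Proposition \ref{prop}(i) with $\|Z_{i,j}\|_2\le1$. Let $\mathcal C$ be the set of $\xi$ with $\theta\in[1,2]^p$ and $L=5\,{\bf 1}{\bf 1}^\top$ that satisfy (A3), with $\kappa$ as in that proposition. When $np\rho\ge\log p$, Theorems \ref{thm1}--\ref{thm3} apply to every member of $\mathcal C$.

\begin{theorem}\label{thm4}
There is $c>0$ such that the following holds for large $p$, with probability at least $1-e^{-cp}$ over the covariates. For every estimator, each of the five inequalities
\begin{gather*}
\|\wh f-f\|_\infty\ge c\min(1,r\sqrt{\log p}),\qquad\|\wh H-H\|_\infty\ge c\min(1,r\sqrt{\log p}),\\
\|\wh f-f\|_2/\sqrt p\ge c\min(1,r),\qquad\|\wh H-H\|_F/p\ge c\min(1,r),\\
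\|\wh\beta-\beta\|_2\ge c\min\{1,1/(p\sqrt{n\rho})\}
\end{gather*}
has probability at least $1/4$ under some $\xi\in\mathcal C$.
\end{theorem}

Thus the rates for $f$ and $H$ in Theorems \ref{thm1} and \ref{thm2}, and the rate for $\beta$ in Theorem \ref{thm3}, cannot be improved. In particular, $np\rho/\log p\to\infty$ is necessary and sufficient for uniform consistency.

\section{Summary and Discussion}\label{sec:disc}
Under stable identification, the three components of model \eqref{model} can be estimated at their minimax rates in polynomial time, from as few as two snapshots and in sparse networks.

Some questions remain. First, the constant in the running time of the pilot grows very quickly with $K$. The algorithm establishes polynomial-time attainability, and we make no claim about its practical performance. The two refinements are inexpensive, and their proofs apply to any pilot in $\cP(5\mu)$ that is computed from the first half and has error at most $Kr$. Second, we do not know whether (A1)--(A3) alone allow the rate $1/(p\sqrt{n\rho})$ for $\beta$. Third, we have not treated dependent edges, growing $d$, or node parameters of different orders.

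\appendix
\section{Appendix}
The constants $c,C$ below do not depend on $K$. We take $K$ large and then $p$ large. Under (A2) we may thus assume $r\le K^{-2}$. ``With high probability'' means with probability at least $1-p^{-\gamma-1}$, and only a bounded number of such events are intersected.

Put $P=P_L$ and $k={\rm rank}(L)$. Let $U$ be a $p\times k$ matrix with $U^\top U=pI$ and $\col(U)=\col(L)$. Its rows satisfy $\|u_j\|_2\le\mu$. Write $\|F\|_W^2=\sum_{i,j}W_{i,j}F_{i,j}^2$. For $\xi'\in\cP(5\mu)$, write $\delta=\delta(\xi',\xi)$ and
\begin{equation}\label{decomp}
\Delta=G(\xi')-G(\xi)=\sum_{a=0}^qZ^a\circ M_a,\qquad M_0=L'-L,\quad M_a=\beta'_a\theta'\theta'^\top-\beta_a\theta\theta^\top .
\end{equation}
Each $M_a$ has bounded rank and $\|M_a\|_F\le Cp\delta$.

We use the following bound of \citet[Corollary 3.12 and Remark 3.13]{bvh}. If $F$ is a symmetric $p\times p$ matrix whose entries on and above the diagonal are independent and centered, with variances at most $s^2$ and moduli at most $b$, then
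\begin{equation}\label{BvH}
\Pr(\|F\|_2\ge Cs\sqrt p+x)\le p\exp(-cx^2/b^2),\qquad x>0,
\end{equation}
with universal constants.

\subsection{Technical lemmas}
Call a projector incoherent if its rows have norm at most $C/\sqrt p$. Its rank is then bounded, and unit vectors in its range have entries at most $C/\sqrt p$. The first lemma applies to any two of the matrices $M_a$.

\begin{lemma}\label{lem:prod}
For $m=1,2$, let $D_m=L_m'-L_m$, where $L_m,L_m'$ are symmetric and their columns lie in the ranges of incoherent projectors $P_m,P_m'$. Let $F$ be symmetric with $\|F\|_\infty\le C$, and let $0<\epsilon<1$.
\begin{itemize}
\item[(i)] $\sum_i(D_m)_{i,i}^2\le C\|D_m\|_F^2/p$.
\item[(ii)] We have $|\langle F,D_1\circ D_2\rangle|\le C\sqrt\epsilon\,\|D_1\|_F\|D_2\|_F$, provided that
\begin{equation}\label{Fcond}
\|F\|_2\le\epsilon p,\qquad\|F(u\circ v)\|_\infty\le\epsilon\ \text{ for all unit }u\in\col(P_1),\ v\in\col(P_2).
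\end{equation}
\item[(iii)] Let $P_1,P_2$ and $\epsilon$ be fixed, and let $F$ have independent centered entries on and above the diagonal. Then $\|F\|_2\le C\sqrt p$ and \eqref{Fcond} hold with probability at least $1-e^{-cp}$ for large $p$, where $c$ depends on $\epsilon$.
\end{itemize}
\end{lemma}

\begin{proof}
By scaling, take $\|D_m\|_F=1$. Since $D_mP_m^\perp=L_m'P_m^\perp$, we have
\begin{equation}\label{split}
D_m=D_mP_m+P_m'D_mP_m^\perp .
\end{equation}
Let $\nu_j$ be the norm of the $j$th column of $D_mP_m^\perp$, so that $\sum_j\nu_j^2\le1$. By \eqref{split}, $|(D_m)_{i,i}|$ is at most $C/\sqrt p$ times the sum of $\nu_i$ and the norm of row $i$ of $D_m$. This gives (i).

For (ii), write $D_m=T_m+N_m$ with $N_m=P_m^\perp D_mP_m^\perp$. By \eqref{split}, $N_m=(P_m'-P_m)D_mP_m^\perp$. Hence $|(N_m)_{i,j}|\le C\nu_j/\sqrt p$, and all rows of $N_m$ have norm at most $C/\sqrt p$. By symmetry, so do all columns. At most $\epsilon p$ columns have $\nu_j>(\epsilon p)^{-1/2}$, and together they have Frobenius norm at most $C\sqrt\epsilon$. Setting them to zero leaves a matrix of bounded rank with entries at most $C/(p\sqrt\epsilon)$. An entrywise product of two matrices of bounded rank has bounded rank. So for any $D$ of bounded rank,
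\[
|\langle F,N_m\circ D\rangle|\le C\sqrt\epsilon\,\|F\|_\infty\|D\|_F+\frac{C\|F\|_2}{p\sqrt\epsilon}\|D\|_F\le C\sqrt\epsilon\,\|D\|_F .
\]
This handles the last two terms of $D_1\circ D_2=T_1\circ T_2+N_1\circ D_2+T_1\circ N_2$.

The matrix $T_m=D_mP_m+P_mD_mP_m^\perp$ is a sum of a bounded number of matrices $xu^\top$ and $ux^\top$, with $\|x\|_2\le1$ and $u$ a unit vector in $\col(P_m)$. Up to transposition, $\langle F,T_1\circ T_2\rangle$ therefore consists of terms $(x\circ y)^\top F(u\circ v)$ and $(x\circ v)^\top F(u\circ y)$. By \eqref{Fcond}, each is at most $C\epsilon$ in modulus.

For (iii), use \eqref{BvH} with $x=\sqrt p$. Then apply Hoeffding's inequality to each entry of $F(u\circ v)$, with $u,v$ running through orthonormal bases, noting that $\|u\circ v\|_2\le C/\sqrt p$.
\end{proof}

\begin{lemma}\label{lem:noise}
Assume (A1) and (A2), and put $\sigma=r\sqrt p$. For either half, conditionally on the coins, and for any fixed array $z=(z_{i,j})_{i<j}$ and $x>0$,
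\begin{equation}\label{bern}
\Pr\Big\{\Big|\sum_{i<j}z_{i,j}E_{i,j}\Big|>C(\sigma\|z\|_2\sqrt x+\sigma^2\|z\|_\infty x)\Big\}\le2e^{-x}.
\end{equation}
In particular, the sum has $L_4$ norm at most $C(\sigma\|z\|_2+\sigma^2\|z\|_\infty)$. Moreover, $\max_a\|E\circ Z^a\|_2\le Cpr$ with high probability.
\end{lemma}

\begin{proof}
For a pair in the given half, $(n-1)\rho E_{i,j}=\sum_{t=2}^n(1-X_{i,j}^{t-1})(X_{i,j}^t-A_{i,j})$. Given the past, each summand is centered, has variance at most $A_{i,j}\le C\rho$, and has moment generating function at most $\exp(A_{i,j}s^2)$ for $|s|\le1$. Thus ${\rm Var}(E_{i,j})\le C\sigma^2$, and $\E\exp(sE_{i,j})\le\exp(C\sigma^2s^2)$ for $|s|\le1/(2\sigma^2)$. Independence across pairs and Chernoff's bound give \eqref{bern}.

Put $b=C\sigma\sqrt{p/\log p}$. We claim that $\Pr(|E_{i,j}|>b)\le p^{-\gamma-4}$. If $n\rho\ge p^{-1/2}$, then $\sigma\le p^{1/4}$, and the claim follows from \eqref{bern}. Otherwise, the probability of at least $m$ formations of the edge is at most $(nA_{i,j})^m\le(Cp^{-1/2})^m$. Taking $m$ to be a large constant gives $|E_{i,j}|\le C\sigma^2$ with the required probability, and $\sigma\le\sqrt{p/\log p}$ by (A2).

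Now replace $E_{i,j}$ by $E_{i,j}1\{|E_{i,j}|\le b\}$. By the Cauchy--Schwarz inequality, the new entries have means of modulus at most $C\sigma p^{-2}$. Center them and apply \eqref{BvH} with $x=C\sigma\sqrt p=Cpr$.
\end{proof}

For $\alpha\in\mathbb R^p$, $\phi\perp\beta$ and $V\in\mathbb R^{p\times k}$, let $\dot G(\alpha,\phi,V)$ be the derivative of $G$ at $\xi$ in the direction $(\alpha,\phi,VU^\top+UV^\top)$. Put
\[
\psi_{i,j}=(\theta_jZ_{i,j}^\top\beta,\ u_j^\top)^\top,\qquad\Gamma_i=\frac1p\sum_{j\ne i}W_{i,j}\psi_{i,j}\psi_{i,j}^\top .
\]

\begin{lemma}\label{lem:rsc}
Assume (A1) and (A3). Let $W$ be symmetric with zero diagonal. Suppose that its entries above the diagonal are independent, lie in $[0,1]$ and have means at least $\pi_0/2$. With high probability, for all $\xi'\in\cP(5\mu)$, all $(\alpha,\phi,V)$ and all $i$,
\begin{gather}
\|G(\xi')-G(\xi)\|_W\ge cp\,\delta(\xi',\xi),\label{rsc}\\
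\|\dot G(\alpha,\phi,V)\|_W\ge c\big(\sqrt p\|\alpha\|_2+p\|\phi\|_2+\|VU^\top+UV^\top\|_F\big),\label{tan}\\
cI\preceq\Gamma_i\preceq CI.\label{gram}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{decomp},
\[
\|\Delta\|_W^2=\|\Delta\|_{\E W}^2+\sum_{a,b}\langle(W-\E W)\circ Z^a\circ Z^b,\ M_a\circ M_b\rangle .
\]
The first term is at least $\pi_0\kappa^2p^2\delta^2/2$. Condition \eqref{Fcond} involves only $\theta$ and $\col(L)$, and not $\xi'$. So Lemma \ref{lem:prod} bounds the sum by $C\sqrt\epsilon\,p^2\delta^2$ simultaneously for all $\xi'$. A small $\epsilon$ gives \eqref{rsc}.

Put $D=VU^\top L^+$, where $L^+$ is the pseudo-inverse, so that $DL=VU^\top$. The curve
\[
s\mapsto\big(\theta+s\alpha,\ (\beta+s\phi)/\|\beta+s\phi\|_2,\ (I+sD)L(I+sD)^\top\big)
\]
stays in $\cP(5\mu)$ for small $s$, because its last component has constant rank and hence a continuous projector. Dividing \eqref{rsc} by $s$ and letting $s\downarrow0$ gives \eqref{tan}.

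Finally, let $\phi=0$ and let $(\alpha,V)$ vanish outside row $i$, where it equals $x^\top$. The square of the left side of \eqref{tan} is $2p\,x^\top\Gamma_ix$, and the square of the right side is at least $cp\|x\|_2^2$. The upper bound in \eqref{gram} follows from (A1).
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}
We use the first half, and work on the event where \eqref{rsc}, \eqref{gram} and the spectral bound of Lemma \ref{lem:noise} hold. The rest of the argument is deterministic.

\begin{lemma}\label{lem:round}
If $L''$ is symmetric and $\|L''-L\|_F\le sp$, then $\mathcal R_s(L'')\in\cL(5\mu)$ and $\|\mathcal R_s(L'')-L\|_F\le Csp$.
\end{lemma}

\begin{proof}
By Weyl's inequality, at most $d$ eigenvalues are kept. By the Eckart--Young theorem, $\|L''-O\Lambda O^\top\|_F^2\le(4d+1)s^2p^2$. This settles the case where none is kept. Otherwise, the rows of $PO$ have norm at most $\mu/\sqrt p$, so
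\[
\|(\bar O-O)\Lambda\|_F\le\|P^\perp O\Lambda\|_F=\|P^\perp(L''-L)O\|_F\le sp .
\]
Hence $\|\bar O-O\|_2\le1/2$, and the singular values of $\bar O$ lie in $[1/2,3/2]$. It follows that $\|P_{\bar O}\|_{2,\infty}\le2\mu/\sqrt p$ and $\|\bar O\Lambda\bar O^\top-O\Lambda O^\top\|_F\le5sp/2$. Also, $\|\Lambda\|_2\le\mu p+sp\le\mu p+\|\Lambda\|_2/2$, which gives $\|\bar O\Lambda\bar O^\top\|_2\le9\mu p/2$.
\end{proof}

\begin{lemma}\label{lem:space}
Suppose that a round of the algorithm starts with $\delta(\xi',\xi)\le\tau$. Let $Q$ be the projector onto $\cV_K$ and $\xi_Q=(Q\theta,\beta,QLQ)$. Then $\delta(\xi_Q,\xi)\le C\tau/K$.
\end{lemma}

\begin{proof}
We first record the purpose of Step 2. For $v\in\cV_m$, we have $vv^\top\preceq\|v\|_2^2Q_m$. The Schur product theorem gives
\[
{\rm diag}(v)W^{ab}(W^{ab})^\top{\rm diag}(v)=(vv^\top)\circ\{W^{ab}(W^{ab})^\top\}\preceq p\|v\|_2^2\,Q_m\circ\Omega .
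\]
Since $Q_{m+1}^\perp(Q_m\circ\Omega)Q_{m+1}^\perp\preceq K^{-2}I$, it follows that
\begin{equation}\label{close}
\|Q_{m+1}^\perp\{v\circ(W^{ab}z)\}\|_2\le K^{-1}\sqrt p\,\|v\|_2\|z\|_2,\qquad v\in\cV_m,\ z\in\mathbb R^p .
\end{equation}

Next we derive a linear system for the error. Let $U'$ be defined from $L'$ as $U$ is from $L$. By \eqref{split}, $L-L'=VU^\top+U'V'^\top$, where $V=(L-L')U/p$ and $V'=P^\perp(L-L')U'/p$. Both have Frobenius norm at most $\sqrt p\,\tau$. Let $x$ be the $p\times(k+1)$ matrix $(\theta-\theta',V)$, with rows $x_i$. For $i\ne j$,
\[
G_{i,j}(\xi)-G_{i,j}(\xi')=\psi_{i,j}^\top x_i+\chi_{i,j},\qquad
\chi_{i,j}=\theta_i'Z_{i,j}^\top(\theta_j\beta-\theta_j'\beta')+u_i'^\top V_j' .
\]
Let $\Gamma$ be the operator that multiplies the $i$th row of a matrix by $\Gamma_i$. As $R=W\circ\{G(\xi)-G(\xi')\}+E$, we obtain
\[
(\Gamma x)_i=\frac1p\sum_{j\ne i}(R_{i,j}-E_{i,j}-W_{i,j}\chi_{i,j})\psi_{i,j}.
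\]
Each coordinate of $\psi_{i,j}$ is a sum of terms $Z^a_{i,j}z_j$ with $\|z\|_\infty\le C$. So each column of $\Gamma x$ is a sum of a bounded number of vectors of three types.
\begin{itemize}
\item[(a)] $p^{-1}(R\circ Z^a)z$ with $\|z\|_2\le C\sqrt p$. The $(K^2+1)$th singular value of $R\circ Z^a$ is at most $\|W\circ\Delta\circ Z^a\|_F/K+\|E\circ Z^a\|_2\le Cp\tau/K$, since $r<\tau/K$. Hence this vector is within $C\sqrt p\,\tau/K$ of $\cV_0$.
\item[(b)] $p^{-1}(E\circ Z^a)z$ with $\|z\|_2\le C\sqrt p$. Its norm is at most $C\sqrt p\,\tau/K$.
\item[(c)] $p^{-1}v\circ(W^{ab}z)$, where $v$ is $\theta'$ or a column of $U'$, and $\|z\|_2\le C\sqrt p\,\tau$. By \eqref{close}, it is within $C\sqrt p\,\tau/K$ of $\cV_1$.
\end{itemize}
Thus $\|Q_1^\perp(\Gamma x)\|_F\le C\sqrt p\,\tau/K$. Similarly, the columns of $\Gamma(Q_mx)$ are bounded sums of vectors $p^{-1}v\circ(W^{ab}z)$, where $v$ is a column of $Q_mx$ and $\|z\|_2\le C\sqrt p$. By \eqref{close}, $\|Q_{m+1}^\perp\{\Gamma(Q_mx)\}\|_F\le C\sqrt p\,\tau/K$.

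By \eqref{gram}, there is a constant $\eta>0$ such that $I-\eta\Gamma$ has operator norm at most $1-c$. The identity
\[
x=(I-\eta\Gamma)(Q_m^\perp x)+Q_mx-\eta\Gamma(Q_mx)+\eta\Gamma x
\]
now yields $\|Q_{m+1}^\perp x\|_F\le(1-c)\|Q_m^\perp x\|_F+C\sqrt p\,\tau/K$. After $K$ steps,
\[
\|Q^\perp x\|_F\le C\sqrt p\,\tau\{(1-c)^K+1/K\}\le C\sqrt p\,\tau/K .
\]
Since $Q^\perp\theta'=0$ and $Q^\perp L'=0$, we have $Q^\perp\theta=Q^\perp(\theta-\theta')$ and $Q^\perp L=Q^\perp(L-L')P=Q^\perp VU^\top$. The lemma follows from $\|L-QLQ\|_F\le2\|Q^\perp L\|_F=2\sqrt p\,\|Q^\perp V\|_F$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
For $\xi'\in\cP(5\mu)$, we have $l(\xi')-l(\xi)=\|\Delta\|_W^2-2\langle E,\Delta\rangle$. By \eqref{decomp} and Lemma \ref{lem:noise}, $|\langle E,\Delta\rangle|\le Cp^2r\delta$. With \eqref{rsc}, this gives
\begin{equation}\label{sand}
c\delta^2-Cr\delta\le p^{-2}\{l(\xi')-l(\xi)\}\le C\delta^2+Cr\delta .
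\end{equation}

We show by induction that $\delta(\xi',\xi)\le\tau$ at all times. This holds at the start. In any round, $Q$ fixes $\theta'$ and $L'$, so $\delta(\xi_Q,\xi')\le\tau$ and $\xi_Q$ belongs to the set in Step 3. By Lemma \ref{lem:space}, some net point is within $s/2+C\tau/K\le s$ of $\xi$. By Lemma \ref{lem:round}, its image lies in $\cP(5\mu)$ and is within $Cs$ of $\xi$. The selected point has no larger loss. By \eqref{sand}, its distance from $\xi$ is at most $C(s+r)\le C\tau/\sqrt K\le\tau/2$. This completes the induction, and $\delta(\wt\xi,\xi)\le Kr$ at termination. The bounds for $\wt f$ and $\wt H$ follow from $\wt\xi\in\cP(5\mu)$.

The matrix $Q_m\circ\Omega$ is positive semidefinite, with trace at most $C\dim\cV_m$ because $\Omega_{i,i}\le C$. Hence $\dim\cV_{m+1}\le(1+CK^2)\dim\cV_m$. So $\dim\cV_K\le C_K$, and a grid gives a net with at most $C_K$ points. There are $O(\log(np))$ rounds, each costing at most $C_Kp^3$. Forming $W$ and $Y$ costs $O(np^2)$. The two refinements solve $p$ problems of bounded size and $O(\log p)$ linear systems of size $O(p)$.
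\end{proof}

\subsection{Proof of Theorem \ref{thm2}}
\begin{proof}
From now on $W,Y,E$ refer to the second half. Let $\cF$ be generated by the coins and the first half. Given $\cF$, the pilot is fixed and \eqref{bern} remains valid. We work on the event where $\delta(\wt\xi,\xi)\le Kr$ and \eqref{gram} holds. The bound $\|\wh\beta-\beta\|_2\le3Kr$ then holds by construction.

Fix $i$. Vectors below are indexed by $j\ne i$, and $\|v\|_{(i)}^2=\sum_{j\ne i}W_{i,j}v_j^2$. Let $g(\vartheta,w)=(g_{i,j}(\vartheta,w))_j$, and define $g^*(\vartheta,w)$ in the same way with $\xi$ in place of $\wt\xi$. The constraints in \eqref{row} imply
\begin{equation}\label{gg}
\|(\wt L-L)w\|_2+\|g(\vartheta,w)-g^*(\vartheta,w)\|_2\le C_Kr\sqrt p
\end{equation}
at every feasible point. Let $w_i$ be the $i$th column of $P$. Then $(\theta_i,w_i)$ is feasible, and $G_i=g^*(\theta_i,w_i)$ is the $i$th row of $G(\xi)$. Put $\wh g=g(\wh\theta_i,\wh w_i)$, $g^\circ=g(\theta_i,w_i)$ and
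\[
\varepsilon_i=\sqrt p\,|\wh\theta_i-\theta_i|+\|L(\wh w_i-w_i)\|_2 .
\]
Optimality in \eqref{row} gives
\begin{equation}\label{basic}
\|\wh g-G_i\|_{(i)}^2\le\|g^\circ-G_i\|_{(i)}^2+2\sum_{j\ne i}E_{i,j}(\wh g_j-g_j^\circ).
\end{equation}
The vector $g^*(\wh\theta_i,\wh w_i)-G_i$ has entries $\psi_{i,j}^\top x$, where $x$ stacks $\wh\theta_i-\theta_i$ and $U^\top L(\wh w_i-w_i)/p$. By \eqref{gram} and \eqref{gg},
\[
\|\wh g-G_i\|_{(i)}\ge c\,\varepsilon_i-C_Kr\sqrt p,\qquad\|g^\circ-G_i\|_{(i)}\le C_Kr\sqrt p .
\]

Let $v$ be $p^{-1/2}(\wt\theta_jZ_{i,j}^\top\wt\beta)_j$, or a member of an orthonormal basis of $\col(\wt L)$. These vectors are $\cF$-measurable and have entries at most $C/\sqrt p$. By \eqref{bern} and (A2), with high probability $|\sum_jE_{i,j}v_j|\le Cr\sqrt{p\log p}$ for all $i$ and all such $v$. The vector $\wh g-g^\circ$ is a combination of these at most $d+1$ vectors, and by \eqref{gg} its coefficients are bounded by $\varepsilon_i+C_Kr\sqrt p$. So \eqref{basic} gives
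\[
\varepsilon_i^2\le C_Kr^2p+Cr\sqrt{p\log p}\,(\varepsilon_i+C_Kr\sqrt p).
\]
Hence $\max_i\varepsilon_i\le C_Kr\sqrt{p\log p}$, which proves the bound for $\wh f$. Finally, $L_{i,j}=w_i^\top Lw_j$, so
\[
\wh L_{i,j}-L_{i,j}=\wh w_i^\top(\wt L-L)\wh w_j+(\wh w_i-w_i)^\top L\wh w_j+w_i^\top L(\wh w_j-w_j).
\]
This has modulus at most $\mu^2Kr+\mu(\varepsilon_i+\varepsilon_j)/\sqrt p$. The bound for $\wh H$ follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm3}}
\begin{proof}
Let $\bar W=\E(W\mid\cF)$, which depends only on the coins, and put $F^{ab}=(W-\bar W)\circ Z^a\circ Z^b$. Lemma \ref{lem:rsc} applies to both $W$ and $\bar W$. We condition on $\cF$, and assume that $\delta(\wt\xi,\xi)\le Kr$ and that \eqref{tan} holds for $\bar W$. Let $\mathcal E$ be the event that \eqref{tan} holds for $W$, and that $\|E\circ Z^a\|_2\le Cpr$ and $\|F^{ab}\|_2\le C\sqrt p$ for all $a,b$. All these requirements hold together with probability at least $1-p^{-\gamma}$.

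\medskip\noindent{\it Step 1: coordinates of the true value.}
The nonzero eigenvalues of $L$ have modulus at least $K^2pr$. By Weyl's inequality, $\wt U$ has $k$ columns and $\|\wt S^{-1}\|_2\le2/(K^2r)$. The rows of $\wt U$ have norm at most $5\mu$. From $\wt U=\wt L\wt U\wt S^{-1}/p$ and $P^\perp L=0$, we get $\|P^\perp\wt U\|_F\le2\sqrt p/K$. Define $h^*$ by
\[
\wt\theta+\alpha^*=(\wt\beta^\top\beta)^{1/2}\theta,\quad
\wt\beta+\phi^*=\frac{\beta}{\wt\beta^\top\beta},\quad
\Sigma^*=\frac{\wt U^\top(L-\wt L)\wt U}{p^2},\quad
V^*=\frac{P_{\wt U}^\perp(L-\wt L)\wt U}{p}.
\]
Then $\|h^*\|\le CKr$. The matrix $S_*=\wt S+\Sigma^*=\wt U^\top L\wt U/p^2$ satisfies $\|S_*^{-1}\|_2\le4/(K^2r)$. Put
\[
U_*=\wt U+V^*S_*^{-1}=L\wt US_*^{-1}/p .
\]
Since $L$ has rank $k$, we have $L=U_*S_*U_*^\top$. Therefore $\cG(h^*)=G(\xi)$. The columns of $U_*$ lie in $\col(L)$ and have norm at most $C\sqrt p$, so $\|U_*\|_\infty\le C$.

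\medskip\noindent{\it Step 2: contraction.}
The matrix $Jh$ is a sum of a bounded number of terms
\begin{equation}\label{Jform}
Z^a\circ(xv^\top+vx^\top),\qquad\|x\|_2\le C\sqrt p\,\|h\|,\quad v\text{ equal to }\wt\theta\text{ or a column of }\wt U .
\end{equation}
Hence $\|Jh\|_F\le Cp\|h\|$ and $\|Jh\|_\infty\le C\sqrt p\,\|h\|$. By duality, for symmetric $D$,
\begin{equation}\label{Jdual}
\|J^\top D\|\le C\sqrt p\,\max_{a,v}\|(D\circ Z^a)v\|_2 .
\end{equation}
In particular, $\|J^\top E\|\le Cp^2r$ on $\mathcal E$.

The latent part of $Jh$ comes from $V_1\wt U^\top+\wt UV_1^\top$, where $V_1=V+\wt U\Sigma/2$. This matrix has squared Frobenius norm $2p\|V\|_F^2+p^2\|\Sigma\|_F^2$. In $Jh$, keep $\alpha$ and $V_1$, replace $(\wt\theta,\wt\beta,\wt U)$ by $(\theta,\beta,P\wt U)$, and project $\phi$ onto $\beta^\perp$. The result is of the form $\dot G$, and each replacement changes the matrices involved by at most $Cp\|h\|/K$ in Frobenius norm. By \eqref{tan},
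\[
J^\top\bar WJ\succeq cp^2I,\qquad\text{and}\qquad J^\top WJ\succeq cp^2I\ \text{ on }\mathcal E .
\]

Let $\mathcal B=\{h:\|h\|\le K^{3/2}r\}$. On $\mathcal B$ we have $\|(\wt S+\Sigma)^{-1}\|_2\le4/(K^2r)$, so $\|V(\wt S+\Sigma)^{-1}\|_F\le4\sqrt{p/K}$. Direct differentiation then shows that the derivative $J_h$ of $\cG$ at $h\in\mathcal B$ is within $Cp/\sqrt K$ of $J$ in operator norm. On $\mathcal E$, the derivative $(J^\top WJ)^{-1}J^\top W(J-J_h)$ of $\cT$ therefore has norm at most $1/2$ throughout $\mathcal B$. Also, $\|\cT(h^*)-h^*\|\le Cr$, which gives $\|\cT(0)\|\le CKr$. Thus $\cT$ is a contraction of $\mathcal B$ into itself. The last iterate of \eqref{chord} is within $K^{3/2}r/p$ of the fixed point $\wh h$, and for every $h\in\mathcal B$,
\begin{equation}\label{resid}
\|\wh h-h\|\le2\|\cT(h)-h\|\le Cp^{-2}\|J^\top\{Y-W\circ\cG(h)\}\| .
\end{equation}

\medskip\noindent{\it Step 3: the linear term.}
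The operator $\mathcal I=J^\top\bar WJ_{h^*}$ is $\cF$-measurable. By Step 2, $\|\mathcal I\|\le Cp^2$ and $\|\mathcal I^{-1}\|\le Cp^{-2}$. Put $e=\mathcal I^{-1}J^\top E$, so that $\|e\|\le Cr$ on $\mathcal E$. For a random variable $\zeta$, write $[\zeta]_m=\{\E(|\zeta|^m1_{\mathcal E}\mid\cF)\}^{1/m}$. We claim that
\begin{equation}\label{iso}
[\langle y,e\rangle]_4\le Cr/\sqrt p
\end{equation}
whenever $\|y\|\le1$ and $y$ is determined by $\cF$ and the pairs containing one fixed node $i$.

To see this, write $\langle y,e\rangle=\langle Jy',E\rangle$, where $y'=(\mathcal I^{-1})^\top y$ has norm at most $Cp^{-2}$. The pairs not containing $i$ are independent of $y'$. By Lemma \ref{lem:noise}, their contribution has $L_4$ norm at most $C(\sigma/p+\sigma^2p^{-3/2})\le Cr/\sqrt p$. By \eqref{Jform}, the pairs containing $i$ contribute at most
\[
Cp^{-3/2}\Big\{\max_{a,v}\Big|\sum_jE_{i,j}Z^a_{i,j}v_j\Big|+\Big(\sum_jE_{i,j}^2\Big)^{1/2}\Big\}.
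\]
The first term in braces has $L_4$ norm at most $Cpr$ by Lemma \ref{lem:noise}. The second is at most $\|E\|_2\le Cpr$ on $\mathcal E$. This proves \eqref{iso}.

Write $e=(\alpha^e,\phi^e,\Sigma^e,V^e)$ and $e'=(\alpha^e,0,0,V^e)$. The deleted components have bounded dimension, so \eqref{iso} gives $[\,\|e-e'\|\,]_2\le Cr/\sqrt p$. Let $x$ be any column of $(\alpha^e,V^e)$, and let $v$ be as in \eqref{Jform}. Then $x_i$ and $\{W^{ab}(x\circ v)\}_i$ are linear functionals of $e$, with norms at most $\sqrt p$ and $Cp$ respectively. The second functional depends on $W$ only through row $i$. By \eqref{iso},
\begin{equation}\label{coord}
[x_i]_4\le Cr,\qquad[\{W^{ab}(x\circ v)\}_i]_4\le Cr\sqrt p .
\end{equation}

\medskip\noindent{\it Step 4: the remainder.}
Take $h^\circ=h^*+e'$, which lies in $\mathcal B$ on $\mathcal E$ and has the same $\phi$-component as $h^*$. As $\cG$ is quadratic in $(\alpha,V)$, we have exactly $\cG(h^\circ)=G(\xi)+J_{h^*}e'+N$, where
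\[
N_{i,j}=\alpha^e_i\alpha^e_jZ_{i,j}^\top(\wt\beta+\phi^*)+(V_i^e)^\top S_*^{-1}V_j^e,\qquad i\ne j .
\]
Consequently,
\begin{equation}\label{three}
J^\top\{Y-W\circ\cG(h^\circ)\}=\mathcal I(e-e')-J^\top\{(W-\bar W)\circ J_{h^*}e'\}-J^\top(W\circ N).
\end{equation}
We show that each term on the right has $[\,\|\cdot\|\,]_2\le Cp^{3/2}r$. For the first, this follows from Step 3. For the other two, we use \eqref{Jdual}. Below, $x$ and $x'$ are columns of $(\alpha^e,V^e)$.

The matrix $J_{h^*}e'$ is a bounded sum of terms $Z^b\circ(xz^\top+zx^\top)$. Here $z$ is a bounded multiple of $\theta$ or a column of $U_*$, so it is $\cF$-measurable with $\|z\|_\infty\le C$. The vectors arising in \eqref{Jdual} are $x\circ\{F^{ab}(z\circ v)\}$ and $z\circ\{F^{ab}(x\circ v)\}$. By Hoeffding's inequality, each entry of $F^{ab}(z\circ v)$ has $L_4$ norm at most $C\sqrt p$. With \eqref{coord} and the Cauchy--Schwarz inequality, the first vector has $[\,\|\cdot\|_2]_2\le Cpr$. The second has norm at most $C\|F^{ab}\|_2\|x\|_2\le Cpr$ on $\mathcal E$.

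The matrix $N$ is a bounded sum of terms $Z^b\circ(xx'^\top)$, with coefficients at most $C/r$ in modulus. The vectors arising in \eqref{Jdual} are these coefficients times $x\circ\{W^{ab}(x'\circ v)\}$. By \eqref{coord}, each of their entries has $[\,\cdot\,]_2\le Cr\sqrt p$. So these vectors also have $[\,\|\cdot\|_2]_2\le Cpr$.

By \eqref{resid} and \eqref{three}, $[\,\|\wh h-h^\circ\|\,]_2\le Cr/\sqrt p$. Normalization is 1-Lipschitz on vectors of norm at least one, and it maps $\wt\beta+\phi^*$ to $\beta$. The final safeguard in Section \ref{sec:beta} cannot increase the error, because a rejected value is more than $Kr$ from $\beta$. Hence
\[
[\,\|\wh\beta-\beta\|_2]_2\le C_Kr/\sqrt p=C_K/(p\sqrt{n\rho}).
\]
Markov's inequality completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}
\begin{proof}
For $\xi'\in\cP(5\mu)$ and any set $S$ of at least three nodes,
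\begin{equation}\label{elem}
\sum_{i\ne j\in S}\|\theta_i'\theta_j'\beta'-\theta_i\theta_j\beta\|_2^2\ge c|S|\sum_{i\in S}(\theta_i'-\theta_i)^2+c|S|^2\|\beta'-\beta\|_2^2 .
\end{equation}
Indeed, $\|s'\beta'-s\beta\|_2^2=(s'-s)^2+ss'\|\beta'-\beta\|_2^2$ for unit vectors. With $x_i=\log(\theta_i'/\theta_i)$, we also have $|\theta_i'\theta_j'-\theta_i\theta_j|\ge c|x_i+x_j|$ and $\sum_{i\ne j\in S}(x_i+x_j)^2\ge2(|S|-2)\sum_{i\in S}x_i^2$. Further, Lemma \ref{lem:prod}(i) gives $\|M_0\|_F\le2\|Z^0\circ M_0\|_F$ for large $p$.

(i) Put $\zeta_{i,j}={\rm Cov}(Z_{i,j})^{-1}(Z_{i,j}-\E Z_{i,j})$, and let $\zeta^a$ be the matrix of its $a$th coordinates, with zero diagonal. For $a\ge1$ and $b\ge0$, the matrix $\zeta^a\circ Z^b-1\{a=b\}Z^0$ has bounded, independent and centered entries. Let $\lambda^2=\sum_{a\ge1}\|Z^0\circ M_a\|_F^2$. By Lemma \ref{lem:prod}, with probability at least $1-e^{-cp}$, for all $\xi'$,
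\[
\lambda^2\le\Big\langle\sum_{a\ge1}\zeta^a\circ M_a,\ \Delta\Big\rangle+C\sqrt\epsilon\,p^2\delta^2\le C\lambda\|\Delta\|_F+C\sqrt\epsilon\,p^2\delta^2 .
\]
By \eqref{elem} and $\|Z^0\circ M_0\|_F\le\|\Delta\|_F+C\lambda$, we get
\[
p\delta\le C(\lambda+\|\Delta\|_F)\le C\|\Delta\|_F+C\epsilon^{1/4}p\delta .
\]
A small $\epsilon$ gives (A3).

(ii) Put $F^a=\Theta^{-2}Z^a\Theta^{-2}$ and $\Delta_1=\sum_{a\ge1}Z^a\circ M_a$. Then
\[
\|\Theta^{-1}\Delta\Theta^{-1}\|_F^2=\|\Theta^{-1}\Delta_1\Theta^{-1}\|_F^2+\|\Theta^{-1}(Z^0\circ M_0)\Theta^{-1}\|_F^2+2\sum_{a\ge1}\langle F^a,M_a\circ M_0\rangle .
\]
By the assumption for $L'=L$, the first two terms add up to at least $cp^2\delta^2$. For $v\in\col(L)$, we have $\Theta^{-1}v\in\col(H)$ and $F^a(\theta\circ v)=\Theta^{-2}Z^a\Theta^{-1}v$. So \eqref{Fcond} holds with $C\epsilon$ in place of $\epsilon$. By Lemma \ref{lem:prod}, the last sum is at most $C\sqrt\epsilon\,p^2\delta^2$ in modulus, and (A3) follows for small $\epsilon$.

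(iii) Since $\delta\le C$, we may assume $\|\Delta\|_F\le c_0p/2$. On blocks between different classes, $\Delta=L'-L$. So these blocks of $L'$ have $d$th singular value at least $c_0p/2$. For three distinct classes, labeled 1, 2 and 3, the rank condition gives $L_{[11]}=L_{[12]}L_{[32]}^+L_{[31]}$, and likewise for $L'$. For matrices of equal rank, $\|D^+-D'^+\|_2\le2\|D^+\|_2\|D'^+\|_2\|D-D'\|_2$ \citep{wedin}. It follows that $\|M_0\|_F\le C\|\Delta\|_F$, and hence $\|Z^1\circ M_1\|_F\le C\|\Delta\|_F$. Applying \eqref{elem} to each class gives (A3).
\end{proof}

\subsection{Proof of Theorem \ref{thm4}}
\begin{proof}
For $\theta\in[1,2]^p$ and $L=5\,{\bf 1}{\bf 1}^\top$, we have $\rho\le A_{i,j}\le1/2$. The initial laws and the $B_{i,j}$ are common to all these parameters. By the chain rule, the Kullback--Leibler divergence between the laws of the data under two of them is at most
\[
n\sum_{i<j}\frac{(A_{i,j}-A_{i,j}')^2}{A'_{i,j}(1-A'_{i,j})}\le n\rho\|G(\xi)-G(\xi')\|_F^2\le Cp\,\delta(\xi,\xi')^2/r^2 .
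\]
We use Fano's inequality, the Varshamov--Gilbert bound and the two-point bound \citep[Chapter 2]{tsybakov}, applied to three finite families. Below, $c_1$ is a small constant.

First, fix $\beta$ and take $\theta={\bf 1}+s\omega$, where $\omega$ runs through the $p$ coordinate vectors and $s=c_1\min(1,r\sqrt{\log p})$. The divergences are at most $(\log p)/4$. Since $H_{i,j}=5/(\theta_i\theta_j)$, the values of $f$, and those of $H$, are $cs$-separated in $\|\cdot\|_\infty$. Fano's inequality gives the first two claims.

Second, let $\omega$ run through $\lceil e^{c_2p}\rceil$ points of $\{0,1\}^p$ with pairwise Hamming distances at least $p/8$, where $c_2$ is a small constant. Take $s=c_1\min(1,r)$, with $c_1$ so small that the divergences are at most $c_2p/4$. The values of $f$ are $cs\sqrt p$-separated in $\|\cdot\|_2$. By \eqref{elem} applied to the reciprocals of the $\theta_i$, the values of $H$ are $csp$-separated in $\|\cdot\|_F$. Fano's inequality gives the next two claims.

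Third, take $\theta={\bf 1}$ and two unit vectors $\beta,\beta'$ at distance $c_1\min(1,r/\sqrt p)$. The divergence is at most $1/8$, and the two-point bound gives the last claim.

For small $c_2$, Proposition \ref{prop}(i) and a union bound show that all three families lie in $\mathcal C$ with probability at least $1-e^{-cp}$.
\end{proof}

\end{document}
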